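\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Exact Degree of Polynomial Certificates for\\
  the Matrix Cube Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study sum-of-squares certificates that an affine $n\times n$ matrix
  function is positive semidefinite on the $m$-dimensional cube. Chen and
  Lall showed that degree $2m$ suffices. We prove that the best possible
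  bound is exactly $2\lceil m/2\rceil$, for every $m$ and every $n\geq3$.
  Thus $3\times3$ matrices already need the same degree as matrices of
  arbitrary size. For $n=2$ we give a lower bound of order $\sqrt m$. We
  then show that a scalar multiplier reduces the degree needed to certify
  positive definiteness to $O(n^2m^{1/3}\log m)$, however small the
  positivity margin is.
\end{abstract}

\section{Introduction}

The subject of this paper is the \emph{matrix cube problem}.

\begin{problem}\label{prob:main}
  Given real symmetric $n\times n$ matrices $H_0,\dots,H_m$, form the pencil
  \[
    G(\delta)=H_0+\sum_{i=1}^m\delta_iH_i .
  \]
  Decide whether $G(\delta)\succeq0$ for every $\delta$ in the cube
  $\Delta=[-1,1]^m$.
\end{problem}

The question arises whenever a linear matrix inequality has interval
uncertainty in its data. For instance, let $\dot x=A(\delta)x$ be a system
with $n$ states whose matrix is affine in $m$ uncertain parameters. To check
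a candidate Lyapunov function $x^TPx$, one must verify that the pencil
$-A(\delta)^TP-PA(\delta)$ is positive definite on $\Delta$.

Problem~\ref{prob:main} is NP-hard in general. Ben-Tal and
Nemirovski~\cite{BN} gave a tractable sufficient condition, whose worst-case
conservatism was determined by Helton, Klep, McCullough and
Schweighofer~\cite{HKMS}. Chen and Lall~\cite{CL} gave an exact condition in
terms of sums of squares (SOS). It is the result we improve.

\begin{thm}[Chen and Lall]\label{thm:CL}
  The pencil $G$ is positive semidefinite on $\Delta$ if and only if
  \begin{equation}\label{eq:cert}
    G=S_0+\sum_{i=1}^m(1-\delta_i^2)S_i
  \end{equation}
  for an SOS matrix polynomial $S_0$ and symmetric matrix polynomials
  $S_1,\dots,S_m$. These may be chosen of degree at most two in each
  variable, with every summand in~\eqref{eq:cert} of degree at most $2m$.
\end{thm}

Much has since been learned about \emph{scalar} polynomials on
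$\{-1,1\}^m$. Fawzi, Saunderson and Parrilo~\cite{FSP} proved that a
nonnegative quadratic form is a sum of squares of polynomials of degree at
most $\lceil m/2\rceil$. Sakaue, Takeda, Kim and Ito~\cite{STKI} extended the
bound to $\lceil(m+d-1)/2\rceil$ for polynomials of degree $d$. Corresponding
lower bounds are due to Grigoriev~\cite{Gri}, Laurent~\cite{Lau}, and
Kurpisz, Lepp\"anen and Mastrolilli~\cite{KLM}. Blekherman, Gouveia and
Pfeiffer~\cite{BGP} showed that quadratics need degree linear in $m$ even
when an SOS multiplier is allowed. A separate line of work bounds the degree
in terms of a positivity margin; see~\cite{SL} for matrix polynomials on
$\{-1,1\}^m$, and the announcement~\cite{TB} for scalar polynomials on
$\Delta$.

These results leave the optimal degree in Theorem~\ref{thm:CL} undetermined.
The scalar lower bounds require $d\geq2$, and they transfer to pencils through
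a Schur complement in which $n$ grows with $m$. They say nothing about a
fixed matrix size. In that case one might expect low degree. Degree two
suffices when $n=1$, and for any fixed $n$ the problem can be solved in
polynomial time by listing the vertices of the zonotope $G(\Delta)$.

We show that this expectation is false. For all $m\geq1$ and $n\geq3$, the
optimal degree is exactly $2\lceil m/2\rceil$ (Theorem~\ref{thm:main}). The
upper bound is a block-matrix version of the argument of~\cite{FSP,STKI}. The
new ingredient is an explicit $3\times3$ pencil which attains it. For $n=2$
we prove that degree at least $\frac14\sqrt{m-1}$ is needed, and we find all
pairs $(m,n)$ for which quadratic certificates are exact.

To go below linear degree for $n\geq3$, one must therefore change the
certificate. We prove that a single scalar SOS multiplier is enough. With it,
every pencil which is positive definite on the cube has a certificate of
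degree $O(n^2m^{1/3}\log m)$ (Theorem~\ref{thm:mult}). For fixed $n$ this is,
as far as we know, the first sublinear bound which does not depend on the
data. We end with two examples.

\section{Preliminaries}

We write $\Sym^n$ for the real symmetric $n\times n$ matrices, $e_i$ for the
standard basis vectors, and $V=\{-1,1\}^m$ for the vertices of $\Delta$. By
convexity, a pencil is positive semidefinite, or positive definite, on
$\Delta$ if it is so on $V$. For $A\subset\{1,\dots,m\}$ put
$\delta^A=\prod_{i\in A}\delta_i$ and
$\partial_A=\prod_{i\in A}\partial/\partial\delta_i$. Reduction modulo the
polynomials $1-\delta_i^2$ makes any polynomial multilinear, without raising
its degree or changing its values on $V$. We sometimes use the coordinates
$(1+\delta_i)/2$, which take values in $\{0,1\}$ on $V$; this does not affect
degrees.

A matrix polynomial is \emph{SOS} if it equals $T^TT$ for a rectangular matrix
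polynomial $T$. Its degree is then $2\deg T$, since leading terms cannot
cancel in the trace.

\begin{defn}
  The \emph{degree} of the certificate~\eqref{eq:cert} is the largest degree
  of its summands. Let $D(m,n)$ be the least integer such that every
  $n\times n$ pencil which is positive semidefinite on $[-1,1]^m$ has a
  certificate of degree at most $D(m,n)$.
\end{defn}

\begin{defn}
  Let $\Sigma_r^n$ be the set of functions $V\to\Sym^n$ which agree on $V$
  with $T^TT$ for some matrix polynomial $T$ of degree at most $r$.
\end{defn}

A pencil with a certificate of degree at most $2r+1$ lies in $\Sigma_r^n$.
The set $\Sigma_r^n$ is a convex cone. It is closed, because the trace of a
Gram matrix in the basis $\delta^A$ equals the average over $V$ of the trace
of the function it represents. Membership is preserved by fixing variables,
by constant congruences, and by taking principal submatrices. Also
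$\Sigma_r^1\Sigma_s^n\subset\Sigma_{r+s}^n$. We will use three more standard
facts.

\begin{lem}\label{lem:basic}
  \begin{enumerate}
  \item[(a)] A scalar affine function which is nonnegative on $V$ lies in
    $\Sigma_1^1$.
  \item[(b)] Let $t$ be affine with $t(V)\subset[\alpha,\beta]$, where
    $\alpha<\beta$. If a univariate polynomial $p$ of degree at most $2k$ is
    nonnegative on $[\alpha,\beta]$, then $p(t)\in\Sigma_{k+1}^1$.
  \item[(c)] If $F$ is a symmetric matrix polynomial of degree at most $2r$,
    then $F+cI\in\Sigma_r^n$ for all large $c$.
  \end{enumerate}
\end{lem}

\begin{proof}
  The function in (a) is a nonnegative combination of $1$ and the functions
  $1\pm\delta_i$, which equal $\frac12(1\pm\delta_i)^2$ on $V$. For (b), the
  Markov--Luk\'acs theorem gives $p=p_1^2+(t-\alpha)(\beta-t)p_2^2$ with
  $\deg p_1\leq k$ and $\deg p_2\leq k-1$, and we apply (a). For (c), write
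  each term of the multilinear reduction of $F$ as
  $\delta^A\delta^B(C_+-C_-)$, with $|A|,|B|\leq r$ and $C_\pm\succeq0$.
  On $V$ it equals
  \[
    \tfrac12(\delta^A+\delta^B)^2C_++\tfrac12(\delta^A-\delta^B)^2C_-
    -(C_++C_-),
  \]
  and $cI$ absorbs the constant matrices.
\end{proof}

\section{Refutations of minimal degree}

We now state the main result.

\begin{thm}\label{thm:main}
  For all $m\geq1$ and $n\geq3$,
  \[
    D(m,n)=2\lceil m/2\rceil .
  \]
  More precisely, the following hold.
  \begin{enumerate}
  \item[(i)] For any $n$, a pencil which is positive semidefinite on $\Delta$
    has a certificate~\eqref{eq:cert} of degree at most $2\lceil m/2\rceil$.
    Each $S_i$ may be chosen positive semidefinite on $\Delta$ and of degree
    at most two in each variable.
  \item[(ii)] There is a $3\times3$ pencil, positive definite on $\Delta$,
    for which every certificate~\eqref{eq:cert} has
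    $\deg S_0\geq2\lceil m/2\rceil$.
  \end{enumerate}
\end{thm}

The proof rests on four lemmas. The first applies the chordal decomposition
argument of~\cite{FSP,STKI} to the Gram matrix used in~\cite{CL}.

\begin{lem}\label{lem:upper}
  If $G\succeq0$ on $V$, then $G\in\Sigma^n_{\lceil m/2\rceil}$.
\end{lem}

\begin{proof}
  Let $\zeta(\delta)$ be the vector of all $2^m$ monomials $\delta^A$, and put
  \[
    N=2^{-m}\sum_{\xi\in V}\zeta(\xi)\zeta(\xi)^T\otimes G(\xi)\succeq0 .
  \]
  The $(A,B)$ block of $N$ is $H_0$ if $A=B$. It is $H_i$ if $A$ and $B$
  differ only in the element $i$, and it is zero otherwise. Hence
  $G=2^{-m}(\zeta\otimes I)^TN(\zeta\otimes I)$ on $V$.

  Group the sets $A$ into levels $0,\dots,m$ by cardinality. Then $N$ is block
  tridiagonal. If $P$ denotes its block at level $0$, we have
  \[
    N=\bmat{P&Q\\Q^T&W}
     =\bmat{P&Q\\Q^T&Q^TP^\dagger Q}+\bmat{0&0\\0&W-Q^TP^\dagger Q},
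  \]
  where $P^\dagger$ is the pseudoinverse. Both terms are positive
  semidefinite. The first is supported on levels $0$ and $1$, and the second
  is block tridiagonal on levels $1,\dots,m$. Repeating this step gives
  $N=\sum_{k=0}^{m-1}R_k^TR_k$, where the nonzero columns of $R_k$ lie in
  levels $k$ and $k+1$.

  So $G=\sum_kT_k^TT_k$ on $V$, where $T_k=2^{-m/2}R_k(\zeta\otimes I)$
  contains only multilinear monomials of degrees $k$ and $k+1$. If
  $k<\lceil m/2\rceil$, then $\deg T_k\leq\lceil m/2\rceil$. Otherwise,
  replace $T_k$ by the multilinear reduction of $\delta_1\cdots\delta_mT_k$.
  This leaves $T_k^TT_k$ unchanged on $V$, and the new degree is at most
  $m-k\leq\lceil m/2\rceil$.
\end{proof}

The second lemma turns an identity on the vertices into a polynomial identity.

\begin{lem}\label{lem:lift}
  Suppose the pencil $G$ equals $T^TT$ on $V$, with $T$ multilinear of degree
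  at most $r$. Then
  \begin{equation}\label{eq:lift}
    G=\sum_{|A|\leq r}\ \prod_{i\in A}(1-\delta_i^2)\,
       (\partial_AT)^T(\partial_AT).
  \end{equation}
  Each summand has degree at most $2r$, and degree at most two in each
  variable.
\end{lem}

\begin{proof}
  Fix $\delta\in\Delta$, and let $\xi\in V$ have independent coordinates with
  $\E\xi_i=\delta_i$. Since $G$ is affine,
  $G(\delta)=\E\,T(\xi)^TT(\xi)$. Taylor's formula gives
  \[
    T(\xi)=\sum_A\partial_AT(\delta)\prod_{i\in A}(\xi_i-\delta_i).
  \]
  The products are orthogonal random variables with second moments
  $\prod_{i\in A}(1-\delta_i^2)$. Thus~\eqref{eq:lift} holds on $\Delta$, and
  hence identically. Finally, $\partial_AT$ is multilinear of degree at most
  $r-|A|$ and does not involve the variables in $A$.
\end{proof}

For the lower bound we need an affine function whose square is nearly affine,
in the sense of relative error. Geometric weights have this property, because
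the leading nonzero bit dominates the sum. Such weights are familiar from the
study of threshold functions~\cite{Bei}.

\begin{lem}\label{lem:weights}
  Let $\lambda\geq8$ and $\eps=1/\lambda$. For $y\in\{0,1\}^p$ define
  \[
    a(y)=1+\sum_{j=1}^p\lambda^jy_j,\qquad
    b(y)=(1+3\eps)\Bigl(1+\sum_{j=1}^p\lambda^{2j}y_j\Bigr).
  \]
  Then $a(y)^2<b(y)\leq(1+3\eps)a(y)^2$. Also $a(0)=1$, and
  $a(y)\geq\lambda$ for $y\neq0$.
\end{lem}

\begin{proof}
  Only the strict inequality needs an argument. Let $j$ be the largest index
  with $y_j=1$, or $j=0$ if $y=0$. Then $a(y)\leq\lambda^j/(1-\eps)$ and
  $b(y)\geq(1+3\eps)\lambda^{2j}$. Therefore
  $b(y)/a(y)^2\geq(1+3\eps)(1-2\eps)>1$.
\end{proof}

We now construct the hard pencil. After a diagonal rescaling, one fixed vector
is almost in its kernel at every vertex but one. Each scaling factor involves
fewer than half of the variables, and this will prevent a factor of low degree
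from singling out the exceptional vertex.

\begin{lem}\label{lem:lower}
  Let $r\geq0$ and $m=2r+1$. Denote the variables by $y,z\in\{0,1\}^r$ and
  $s\in\{0,1\}$. Take $a,b$ from Lemma~\ref{lem:weights} with $p=r$ and
  $\lambda=2^{2m+3}$. Then the pencil
  \begin{equation}\label{eq:hard}
    G(y,z,s)=\bmat{2+3\eps&a(y)&a(z)\\a(y)&b(y)&s\\a(z)&s&b(z)}
  \end{equation}
  is positive definite at every vertex, and $G\notin\Sigma_r^3$.
\end{lem}

\begin{proof}
  At a given vertex, put $\Lambda=\diag(1,1/a(y),1/a(z))$ and
  $\theta=s/(a(y)a(z))\in[0,1]$. By Lemma~\ref{lem:weights},
  \begin{equation}\label{eq:scaled}
    \Lambda G\Lambda=M(\theta)+E,\qquad
    M(\theta)=\bmat{2&1&1\\1&1&\theta\\1&\theta&1},
  \end{equation}
  where $E$ is diagonal with diagonal entries in $(0,3\eps]$. The quadratic
  forms of $M(0)$ and $M(1)$ are
  \[
    (u_0+u_1)^2+(u_0+u_2)^2\qquad\text{and}\qquad u_0^2+(u_0+u_1+u_2)^2 .
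  \]
  Hence $M(\theta)\succeq0$ by convexity, and $G\succ0$.

  Suppose $G=T^TT$ at the vertices, where the columns $t_0,t_1,t_2$ of $T$
  have degree at most $r$. Let $v=(1,-1,-1)^T$ and define the vector-valued
  function
  \[
    R=T\Lambda v=t_0-\frac{t_1}{a(y)}-\frac{t_2}{a(z)} .
  \]
  Since $v^TM(\theta)v=2\theta$, equation~\eqref{eq:scaled} gives
  $2\theta\leq\norm R^2\leq2\theta+9\eps$. We have $\theta=1$ at the vertex
  $(0,0,1)$ and $\theta\leq\eps$ at every other vertex. Thus
  \begin{equation}\label{eq:spike}
    \norm{R(0,0,1)}\geq\sqrt2,\qquad
    \sum_{(y,z,s)\neq(0,0,1)}\norm{R(y,z,s)}
      \leq2^m\sqrt{11\eps}=\sqrt{11/8}<\sqrt2 .
  \end{equation}

  On the other hand, writing $|y|=\sum_jy_j$, we claim that
  \begin{equation}\label{eq:parity}
    \sum_{y,z,s}(-1)^{|y|+|z|+s}R(y,z,s)=0 .
  \end{equation}
  The alternating sum over $\{0,1\}^{r+1}$ of a polynomial of degree at most
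  $r$ is zero, since each monomial omits a variable. For fixed $y$, the
  function $t_0-t_1/a(y)$ is such a polynomial in the $r+1$ variables $(z,s)$.
  For fixed $z$, the function $t_2/a(z)$ is such a polynomial in $(y,s)$. This
  proves~\eqref{eq:parity}, which contradicts~\eqref{eq:spike} by the triangle
  inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  For (i), apply Lemmas~\ref{lem:upper} and~\ref{lem:lift} with
  $r=\lceil m/2\rceil$, and set
  \[
    S_0=T^TT,\qquad
    S_i=\sum_{A\neq\emptyset,\ \min A=i}\
        \prod_{j\in A\setminus\{i\}}(1-\delta_j^2)\,
        (\partial_AT)^T(\partial_AT).
  \]
  For (ii), apply Lemma~\ref{lem:lower} with $r=\lceil m/2\rceil-1$. If $m$ is
  even, add one unused variable; fixing it shows that the pencil is still
  outside $\Sigma_r^3$. Hence $\deg S_0\geq2r+2$ in every certificate. For
  $n>3$, take the direct sum with $I_{n-3}$.
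\end{proof}

The entries of~\eqref{eq:hard} have $O(m^2)$ bits. The same pencil also rules
out certificates of high degree with few monomials. Suppose a multilinear
factor $T$ uses fewer than $2^r$ monomials $\delta^A$. Choose a set $B$ whose
$y$-part differs from the $y$-part of each of them, and likewise for the
$z$-part. Then~\eqref{eq:parity} holds with $\delta^B$ in place of the
alternating sign, again contradicting~\eqref{eq:spike}.

\section{Refutations with a multiplier}

In applications such as quadratic stability, one wants to verify a strict
inequality. In this section we show that for fixed $n$ this can be done in far
lower degree, provided $G$ is first multiplied by a scalar polynomial.

\begin{thm}\label{thm:mult}
  There is an absolute constant $C$ with the following property. For $m\geq2$,
  the pencil $G$ is positive definite on $\Delta$ if and only if
  \begin{equation}\label{eq:mult}
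    wG=I+S_0+\sum_{i=1}^m(1-\delta_i^2)S_i
  \end{equation}
  for a scalar SOS polynomial $w$, an SOS matrix polynomial $S_0$, and
  symmetric matrix polynomials $S_1,\dots,S_m$, all of degree at most
  $Cn^2m^{1/3}\log m$.
\end{thm}

For given $G$, the search for~\eqref{eq:mult} is still a semidefinite program.
To measure its degree, let $\rho(G)$ be the least $r\geq0$ such that
\[
  wG-I\in\Sigma_{r+1}^n\quad\text{for some }w\in\Sigma_r^1 .
\]
If $G\succ0$ on $V$, then Lemma~\ref{lem:upper}, with $w$ a large constant,
gives $\rho(G)\leq\lceil m/2\rceil$. Since $w$ can be rescaled, $I$ may be
replaced in this definition by any constant positive definite matrix. So
$\rho$ is invariant under invertible congruences.

We prepare the proof with two lemmas. The first says that when we branch on a
variable, only one of the two branches costs any degree. It is a matrix
analogue of a lemma of Ben-Sasson and Wigderson~\cite{BW} for resolution, and
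of Atserias and Hakoniemi~\cite{AH} for scalar SOS proofs.

\begin{lem}\label{lem:branch}
  Let $G\succ0$ on $V$ and $\sigma\in\{-1,1\}$. Let $G^+$ and $G^-$ be obtained
  from $G$ by substituting $\delta_i=\sigma$ and $\delta_i=-\sigma$
  respectively. Then
  \[
    \rho(G)\leq\max\{\rho(G^+)+1,\ \rho(G^-)\}.
  \]
\end{lem}

\begin{proof}
  Call the right side $r$, and let $w_\pm$ be multipliers attaining
  $\rho(G^\pm)$. Put $y=(1+\sigma\delta_i)/2$. On $V$ we have $y=y^2$,
  $yG=yG^+$, and $G=G^-+2\sigma yH_i$. For $c>0$, the function
  $w=w_-+cyw_+$ lies in $\Sigma_r^1$ and satisfies
  \[
    wG-I=(w_-G^--I)+cy(w_+G^+-I)+y(cI+2\sigma w_-H_i).
  \]
  The first two terms lie in $\Sigma_{r+1}^n$. By Lemma~\ref{lem:basic}(c), so
  does the third when $c$ is large.
\end{proof}

The second lemma treats well-conditioned pencils. Its bound is independent
of~$m$.

\begin{lem}\label{lem:cond}
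  Suppose $M\preceq G\preceq\kappa M$ on $V$, where $M\succ0$ is constant and
  $\kappa\geq2$. Then $\rho(G)=O(n\sqrt\kappa\log\kappa)$, with an absolute
  implied constant.
\end{lem}

\begin{proof}
  After a congruence, we may assume $M=2I$. Put $L=2\kappa$ and $F=G-I$, so
  that $I\preceq F\preceq LI$ on $V$. Let $u$ be a uniformly random unit vector
  in $\R^n$, and write $t=u^TFu$ and $v=Fu$. For fixed $u$ both are affine in
  $\delta$, and $t\in[1,L]$ on $V$.

  We first derive an identity. Let $f$ be any univariate polynomial, and put
  \[
    q(t)=2tf'(t)+nf(t),\qquad w=\E f(t).
  \]
  Fix $\delta$, and realize $u$ as $g/\norm g$ with $g$ a standard Gaussian
  vector. The function $\phi(g)=f(g^TFg/\norm g^2)$ has gradient
  $2f'(t)(v-tu)/\norm g$. Gaussian integration by parts, applied to the
  Lipschitz functions $g_j\phi(g)$, gives
  $\E[\phi\,gg^T]=\E[\phi]I+\E[\nabla\phi\,g^T]$. Since $\norm g$ is
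  independent of $u$, this reads
  \[
    n\,\E[f(t)uu^T]=wI+2\,\E[f'(t)(v-tu)u^T].
  \]
  Thus $wI=\E[-2f'(t)vu^T+q(t)uu^T]$. Multiply on the right by $F$, take
  symmetric parts, and add $(w-1)I$. Suppressing the argument $t$, we obtain
  \begin{equation}\label{eq:stein}
    wG-I=\E\Bigl[\tfrac q2(u+v)(u+v)^T+\bigl(-2f'-\tfrac q2\bigr)vv^T
         +\bigl(f-1-\tfrac q2\bigr)I+\tfrac q2(I-uu^T)\Bigr].
  \end{equation}
  Suppose that $\deg f\leq2k$ and that
  \begin{equation}\label{eq:want}
    0\leq q\leq1,\qquad f\geq2,\qquad f'\leq-1\qquad\text{on }[1,L].
  \end{equation}
  Then Lemma~\ref{lem:basic}(b) places $f(t)$ and the four scalar coefficients
  in~\eqref{eq:stein} in $\Sigma_{k+1}^1$, for each $u$. Averaging over $u$
  gives $w\in\Sigma_{k+1}^1$ and $wG-I\in\Sigma_{k+2}^n$. Hence
  $\rho(G)\leq k+1$.

  It remains to find $f$. With $\mathcal T_k$ the Chebyshev polynomial, take
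  \[
    q(t)=\mathcal T_k\Bigl(\frac{L+1-2t}{L-1}\Bigr)^2,\qquad
    f(t)=\tfrac12\,t^{-n/2}\int_0^t\tau^{n/2-1}q(\tau)\,d\tau .
  \]
  Then $f$ is a polynomial of degree $2k$ with $2tf'+nf=q$, and $0\leq q\leq1$
  on $[1,L]$. For $0\leq\tau\leq\frac12$ the argument of $\mathcal T_k$ in
  $q(\tau)$ is at least $1+1/L$, so
  \[
    q(\tau)\geq\tfrac14(1+L^{-1/2})^{2k}\geq\tfrac14\,4^{k/\sqrt L}.
  \]
  Since $q\geq0$ everywhere, it follows that
  $f\geq4^{k/\sqrt L}/\bigl(4n(2L)^{n/2}\bigr)$ on $[1,L]$. Some
  $k=O(n\sqrt L\log L)$ therefore gives $f\geq2L+1$ there. Then
  $f'=(q-nf)/(2t)\leq-1$ as well, and~\eqref{eq:want} holds.
\end{proof}

To combine the lemmas, we partition the vertices into faces on which $G$ is
well conditioned. Each face will be reached through few costly branches.

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
  If~\eqref{eq:mult} holds, then $w\geq0$ and $wG\succeq I$ at every vertex, so
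  $G\succ0$ on $\Delta$. For the converse it suffices to show that
  $\rho(G)=O(n^2m^{1/3}\log m)$, since reduction modulo the $1-\delta_i^2$
  then supplies $S_1,\dots,S_m$. If $n>m^{1/3}$, this follows from
  $\rho(G)\leq\lceil m/2\rceil$. So assume $n\leq m^{1/3}$, and put
  \[
    d=n(n+1)/2,\qquad k=\lceil m^{1/3}\rceil,\qquad h_i(u)=u^TH_iu .
  \]

  Partition $\R^n$ into \emph{classes} according to the signs, in
  $\{-,0,+\}$, of the $m^2$ quadratic forms $h_i$ and $h_i\pm h_j$, where the
  indices range over $1,\dots,m$ and $i<j$. By~\cite{PR}, any $s\geq n$
  polynomials of degree at most two in $n$ variables realize at most
  $(C_0s/n)^n$ sign vectors, for an absolute constant $C_0$. The number $K$ of
  classes therefore satisfies $\log K=O(n\log m)$.

  \emph{The tree.} We build a binary tree, using a potential as in the
  weighted majority method~\cite{LW}. Each node carries a face of the cube,
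  with set of free coordinates $J$, and a counter $\nu_U\in\{0,\dots,k\}$ for
  each class $U$. At the root the face is $\Delta$ and all counters are zero.
  The potential of a node is
  \[
    \Phi=\sum_{U:\ \nu_U<k}2^{-\nu_U}.
  \]
  A node is a leaf if $\Phi=0$, or if $H_i=0$ for all $i\in J$.

  At any other node, choose $B\subset J$ so that $(H_j)_{j\in B}$ is a basis of
  the span of $(H_i)_{i\in J}$ with the largest possible volume. By Cramer's
  rule, every $H_i$ with $i\in J$ has coefficients in $[-1,1]$ in this basis.
  Hence $\max_{i\in J}|h_i(u)|\leq d\max_{j\in B}|h_j(u)|$ for all $u$. The
  signs of the $h_j$ and the ordering of the $|h_j|$ are constant on each
  class. So we may assign to each class $U$ a pair
  $(j,\sigma)\in B\times\{-1,1\}$ such that
  \begin{equation}\label{eq:good}
    \sigma h_j(u)\geq\frac1d\max_{i\in J}|h_i(u)|
    \qquad\text{for all }u\in U .
  \end{equation}
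  Choose a pair $(j,\sigma)$ whose classes contribute at least $\Phi/(2d)$ to
  the potential, and branch on $\delta_j$. Call the edge $\delta_j=\sigma$
  \emph{costly}. Along it, increase by one the counter of each class assigned
  to $(j,\sigma)$, unless that counter already equals $k$. Along the other
  edge, leave the counters unchanged. The tree is finite, since each edge fixes
  a coordinate.

  \emph{The number of costly edges.} The potential starts at $K$ and never
  increases. A costly edge multiplies it by at most $1-1/(4d)$. At an internal
  node it is at least $2^{-k}$. Hence any path from the root contains at most
  \[
    1+4d(\log K+k\log2)=O(n^2m^{1/3}\log m)
  \]
  costly edges.

  \emph{The leaves.} If $H_i=0$ for all $i\in J$, the restricted pencil is
  constant and has $\rho=0$. At any other leaf, every counter equals $k$. Fix a
  vertex $\delta$ of its face and a vector $u$, and put
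  $\mu=\max_{i\in J}|h_i(u)|$. The free sets shrink along the path,
  so~\eqref{eq:good} gives $k$ distinct fixed coordinates $j$ with
  $\delta_jh_j(u)\geq\mu/d$. Reversing their signs gives a vertex $\delta'$ of
  the original cube, and
  \[
    0\leq u^TG(\delta')u\leq u^TG(\delta)u-2k\mu/d .
  \]
  Let $G_c$ be the value of $G$ at the center of the face. Then
  \[
    u^TG_cu\leq u^TG(\delta)u+m\mu
      \leq\Bigl(1+\frac{dm}{2k}\Bigr)u^TG(\delta)u .
  \]
  Also $G(\delta)\preceq2G_c$, because $2G_c-G(\delta)$ is the value of $G$ at
  the opposite vertex of the face. So Lemma~\ref{lem:cond} applies to the
  restricted pencil with $\kappa=2+dm/k=O(n^2m^{2/3})$, and gives
  $\rho=O(n^2m^{1/3}\log m)$.

  Finally, apply Lemma~\ref{lem:branch} from the leaves to the root. It shows
  that $\rho(G)$ is at most the largest value of $\rho$ at a leaf plus the
  largest number of costly edges on a path.
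\end{proof}

\section{Tightness of low degree certificates}

We return to certificates without a multiplier. Lemmas~\ref{lem:basic}(a)
and~\ref{lem:lift} give $D(m,1)=2$, so the only size not yet covered is $n=2$.
We do not determine $D(m,2)$ in general, but we show that it too grows
polynomially. The proof uses Markov's inequality in the manner of Nisan and
Szegedy~\cite{NS}.

\begin{thm}\label{thm:two}
  For $m\geq2$, we have $D(m,2)\geq\frac14\sqrt{m-1}$.
\end{thm}

\begin{proof}
  Let $p=\lfloor m/2\rfloor$ and $r=\lfloor D(m,2)/2\rfloor$. First consider a
  multilinear vector polynomial $\phi$ of degree at most $r$ with
  $\norm\phi=1$ on $\{0,1\}^p$. By multilinearity,
  $P(\tau)=\phi(0)^T\phi(\tau,\dots,\tau)$ satisfies $|P|\leq1$ on $[0,1]$.
  Markov's inequality gives $|P'(0)|\leq2r^2$. Since
  $P'(0)=-\frac12\sum_k\norm{\phi(e_k)-\phi(0)}^2$, we get
  \begin{equation}\label{eq:markov}
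    \frac1p\sum_{k=1}^p\norm{\phi(e_k)-\phi(0)}\leq\frac{2r}{\sqrt p}.
  \end{equation}

  Now take $a,b$ from Lemma~\ref{lem:weights}, with any $\lambda\geq8$. For
  $y,z\in\{0,1\}^p$ let
  \[
    G(y,z)=\bmat{b(y)&a(y)+a(z)-1\\a(y)+a(z)-1&b(z)}.
  \]
  This matrix is positive definite, because $0<a(y)+a(z)-1\leq a(y)a(z)$.
  Hence $G=T^TT$ at the vertices, with columns $t_1,t_2$ of degree at most $r$.
  Define the unit vectors $f=t_1/\sqrt{b(y)}$ and $g=t_2/\sqrt{b(z)}$. If $y=0$
  or $z=0$, then $f^Tg\geq1/(1+3\eps)$, and so $\norm{f-g}^2\leq6\eps$.
  Otherwise $f^Tg\leq2\eps$, and so $\norm{f-g}^2\geq2-4\eps$.

  For $1\leq j,k\leq p$, consider the sequence
  \[
    f(e_j,e_k),\ f(e_j,0),\ g(e_j,0),\ g(0,0),\
    f(0,0),\ f(0,e_k),\ g(0,e_k),\ g(e_j,e_k).
  \]
  Its second, fourth and sixth steps have length at most $\sqrt{6\eps}$. For
  fixed $y$ the function $f$ has degree at most $r$ in $z$, and for fixed $z$
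  the function $g$ has degree at most $r$ in $y$. So by~\eqref{eq:markov}, each
  of the other four steps has length at most $2r/\sqrt p$ on average over
  $j,k$. Therefore
  \[
    \sqrt{2-4\eps}\leq3\sqrt{6\eps}+8r/\sqrt p .
  \]
  Letting $\lambda\to\infty$ gives
  $D(m,2)\geq2r\geq\frac14\sqrt{2p}\geq\frac14\sqrt{m-1}$.
\end{proof}

Chen and Lall proved that quadratic certificates are exact when $m\leq2$.
Apart from the scalar case, no other choice of dimensions has this property.

\begin{thm}
  We have $D(m,n)\leq2$ if and only if $m\leq2$ or $n=1$.
\end{thm}

\begin{proof}
  Sufficiency was shown above. For necessity it is enough to treat $m=3$ and
  $n=2$. For $u=(u_0,u_1)$ put $\ell_i=u_1-2iu_0$, $i=1,2,3$, and define $G$ on
  $\{0,1\}^3$ by
  \[
    u^TG(y)u=u_0^2+\sum_{i=1}^3y_i(\ell_i^2-u_0^2).
  \]
  Since $|\ell_i-\ell_j|\geq2|u_0|$ for $i\neq j$, at most one summand is
  negative, and it is at least $-u_0^2$. Hence $G\succeq0$.

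  Suppose $G=T^TT$ on $\{0,1\}^3$ with $T$ affine. Evaluation at $0$ and at
  $e_i$ gives unit vectors $v_0,\dots,v_3$ with $T(0)u=u_0v_0$ and
  $T(e_i)u=\ell_iv_i$. The coefficient of $y_iy_j$ in $\norm{T(y)u}^2$ must
  vanish for $i\neq j$, so
  \[
    (\ell_iv_i-u_0v_0)^T(\ell_jv_j-u_0v_0)=0 .
  \]
  The coefficient of $u_1^2$ shows that $v_i^Tv_j=0$. With $\beta_i=v_0^Tv_i$,
  the equation becomes $\beta_i\ell_i+\beta_j\ell_j=u_0$. Then
  $\beta_i+\beta_j=0$ for all three pairs, so every $\beta_i$ is zero. This is
  a contradiction.
\end{proof}

\section{Examples}

\subsection{Quadratic stability with three states}

Write the pencil~\eqref{eq:hard} in the coordinates $\delta$. For $i\geq1$,
the nonzero entries of $H_i$ lie in one row and the corresponding column.
Hence $H_i=-(A_i+A_i^T)$ for a matrix $A_i$ of rank one. Put $A_0=-H_0/2$. The
system
\[
  \dot x=\Bigl(A_0+\sum_{i=1}^m\delta_iA_i\Bigr)x,\qquad x\in\R^3,
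\]
is quadratically stable on $\Delta$, with Lyapunov function $x^Tx$. Verifying
this Lyapunov function by~\eqref{eq:cert} takes degree exactly $m+1$, and a
Gram matrix indexed by at least $2^{(m-1)/2}$ monomials. Verifying it
by~\eqref{eq:mult} takes degree only $O(m^{1/3}\log m)$.

\subsection{Certificates with SOS coefficients}

In Theorem~\ref{thm:main}(i), the coefficients $S_1,\dots,S_m$ are positive
semidefinite on the cube. Scherer and Hol~\cite{SH} showed that they can be
taken SOS when $G\succ0$ on $\Delta$. The following example shows that no
degree bound in terms of $m$ and $n$ survives this requirement. For scalar
polynomials of higher degree the phenomenon is known~\cite{dKL,BS}. Our example
is affine, and it uses the failure of positive semidefinite completion on a
four-cycle~\cite{GJSW}. Let
\[
  G=\diag(1+\delta_1,\,1+\delta_2,\,1-\delta_1,\,1-\delta_2)
    +\eta(1+\delta_3)K,\qquad
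  K=\frac18\bmat{8&7&0&-7\\7&8&7&0\\0&7&8&7\\-7&0&7&8}.
\]
At each vertex, the kernel of the diagonal term is spanned by two cyclically
consecutive basis vectors, and $K$ is positive definite on this kernel. So
$G\succeq0$ on $\Delta$ for small $\eta>0$.

Suppose~\eqref{eq:cert} holds with every $S_i$ SOS, and write
$S_3=\frac\eta2T^TT$. Take a point $\xi$ of the facet $\delta_3=-1$ and a
vector $u\in\ker G(\xi)$. On the line through $\xi$ in the direction $e_3$,
the functions $u^TS_0u$ and $(1-\delta_i^2)u^TS_iu$, for $i=1,2$, are
nonnegative and vanish at $\xi$. Their derivatives there are zero.
Differentiating~\eqref{eq:cert} along this line gives
\[
  \norm{T(\xi)u}^2=u^TKu\qquad\text{for all }u\in\ker G(\xi).
\]
The vector $e_j$ lies in the kernel along one edge of the facet. On that edge
the polynomial vector $Te_j$ has norm one, so it is a constant vector $v_j$.
The four corners of the facet then give
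\[
  \norm{v_1-v_2}=\norm{v_2-v_3}=\norm{v_3-v_4}=\tfrac12,\qquad
  \norm{v_1-v_4}=\tfrac12\sqrt{15},
\]
which violates the triangle inequality.

Thus $G$ has no such certificate of any degree. It follows that the degree
needed for $G+\tau I$ tends to infinity as $\tau\downarrow0$. Otherwise,
integrating the trace of~\eqref{eq:cert} over $\Delta$ would bound a sequence
of Gram matrices of fixed size, and a limit point would certify $G$.

\section{Conclusions}

For matrices of size at least three, the optimal degree of the Chen--Lall
certificate is $2\lceil m/2\rceil$. It is attained by explicit $3\times3$
pencils, although the problem is solvable in polynomial time at that size. For
strict inequalities of fixed size, the linear growth comes from the absence of
a denominator, and one scalar multiplier lowers the degree to
$O(n^2m^{1/3}\log m)$.

Two questions remain open. For $2\times2$ pencils we have shown only that
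$\frac14\sqrt{m-1}\leq D(m,2)\leq2\lceil m/2\rceil$, with equality on the right
for $m\leq4$. We also do not know whether the exponent $1/3$ in
Theorem~\ref{thm:mult} can be lowered.

\end{document}
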